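# Kernelized Reinforcement Learning with Domain Partitioning Can Have Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The π-KRVI policy of Vakili and Olkhovskaya (2023) runs optimistic kernel ridge regression separately on the cells of an adaptive partition, and was reported to have order optimal regret with Matérn kernels. Its analysis is known to have a gap: the regression targets in a cell involve a value function fitted outside that cell. We ask whether this dependence can actually mislead the policy, and show that it can. For every Matérn smoothness $\nu>1$ and every state dimension $m\ge 12\nu^2/(\nu-1)$, π-KRVI suffers $\Omega(T)$ regret in $T$ episodes. The example has two steps, two actions, noiseless rewards that ignore the state, and uniformly random transitions. No other confidence width restores the reported bound: for every width $\beta\ge1$, the worst-case regret is at least $T^{1-8\nu^2/m^2}$. The cause is the use of each episode at both steps. Storing each episode at one randomly chosen step recovers the reported rate on the same problems.

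## 1 Introduction

Kernel methods are a standard tool for studying reinforcement learning (RL) with nonlinear value functions. The basic algorithm is optimistic least-squares value iteration (Jin et al., 2020; Yang et al., 2020). It regresses the estimated value of the next state on the current state and action, then adds $\beta$ times an uncertainty estimate. Since the estimated value comes from the same data, the usual analysis makes $\beta$ large enough to cover a whole class of value functions. For Matérn kernels in high dimension, the resulting regret bounds are superlinear.

Vakili and Olkhovskaya (2023) proposed π-KRVI to remove this cost. It splits the state-action space into cubes so small that the data in each carry only logarithmic information gain. Their Theorem 2 states that $\beta$ of order $\sqrt{\log T}$ then gives regret $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$, for a Matérn kernel of smoothness $\nu$ in dimension $d$.

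Maran et al. (2024, Appendix F) found a gap in the proof. The value functions are covered only on the current cell, although the next state may lie anywhere. This does not settle whether the theorem is true. In tabular problems, the corresponding covering term is unnecessary (Azar et al., 2017). Nor does the minimax regret suggest an obstruction, since Hu and Simchi-Levi (2026a) obtain an even smaller rate with a different algorithm. We therefore ask: *can the fitting of the value function in other cells corrupt the regression in a given cell enough to change the regret?*

**Special case of bandits.** With one step per episode, the regression target is fixed and the partition works as intended. This is the setting in which Janz et al. (2020) introduced it. Lemma 1 below confirms that the information gain of every cell is logarithmic. A failure must therefore involve at least two steps.

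**Main contribution.** Two steps are enough. For $\nu>1$ and state dimension $m\ge12\nu^2/(\nu-1)$, for example $\nu=5/2$ and $m=50$, we prove the following.

- The error in a cell can exceed its confidence width by a factor of $T^{\frac{m-12\nu}{2(m+2\nu)}}$, up to logarithms (Theorem 1).
- π-KRVI has linear regret, with the prescribed width and with every width from $1$ up to a power of $T$ (Theorem 2). The reported regret bound is thus false.
- For every width $\beta\ge1$, the regret is polynomially larger than the reported bound (Theorem 3).

The mechanism is as follows. An observation slightly lowers the bonus at its own location, but only for the action that was played. Early in the run, the second step often tries an inferior action, and later it almost never does. States visited early therefore keep slightly higher estimated values than states visited late, although both have the same distribution. If early and late episodes start from two very close states, the first step reads this difference as a steep slope. It extrapolates the slope to a third state in the same cell and abandons the best action there.

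The main difficulty is that the difference is of order $\beta b^3$, where $b$ is the uncertainty estimate, while the bonus itself is of order $\beta b$. We must isolate it in an adaptive process, simultaneously for linearly many episodes.

**Other related work.** The gap is also discussed by Pavlovic et al. (2026), and the general problem of optimal regret in kernel-based RL was posed by Vakili (2024). We know of no earlier counterexample for π-KRVI. Lattimore (2023) and Hu and Simchi-Levi (2026b) show that adaptive designs can inflate confidence widths for a fixed target. That inflation is limited by the information gain, so it is only logarithmic within a cell. Lattimore et al. (2020) observed that optimistic linear regression can extrapolate a small misspecification into large regret. Our first step fails in a similar way, but our model is exactly specified and the policy creates the bias itself. The proofs use Poisson approximation (Mitzenmacher and Upfal, 2005) and sample compression (Littlestone and Warmuth, 1986).

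## 2 Preliminaries and Problem Formulation

### 2.1 Episodic Markov Decision Processes

We take $\mathcal S=[0,1]^m$, $\mathcal A=\{0,1\}$ and horizon $H=2$, so $\mathcal Z=\mathcal S\times\mathcal A\subset[0,1]^d$ with $d=m+1$. The rewards $r_1,r_2:\mathcal Z\to[0,1]$ are deterministic, and $P(\cdot|z)$ is the transition density. In episode $t$, the environment chooses an initial state $s_1^t$ and the agent follows a policy $\pi^t$. With $V_1^\pi$ the expected total reward of $\pi$ and $V_1^\star$ its maximum, the regret is
$$\mathcal R(T)=\sum_{t=1}^T\big(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$
All our sequences of initial states are fixed in advance.

### 2.2 Kernel Ridge Regression

Let $k$ be a Matérn kernel with smoothness $\nu>1$, any length scale, and $k(z,z)=1$. On each slice $\mathcal S\times\{a\}$ it is the Matérn kernel of $\mathbb R^m$. The latter has a reproducing kernel Hilbert space $\mathcal H$ with
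$$\|f\|^2\asymp\int|\mathcal Ff(\omega)|^2(1+|\omega|^2)^{\nu+m/2}\,d\omega ,$$
where $\mathcal F$ is the Fourier transform. We have $k(s,s')=\varphi(|s-s'|)$, where $0<\varphi\le1$ is twice continuously differentiable, $\varphi'(0)=0$ and $\varphi''(0)<0$. In particular, the unit ball of $\mathcal H$ is uniformly Lipschitz.

Fix $\lambda>0$. For a finite multiset $Y\subset\mathcal S$, let $\|f\|_Y^2=\|f\|^2+\lambda^{-2}\sum_{y\in Y}f(y)^2$. The reproducing kernel for this norm is the posterior covariance $k_Y$. Given responses $v_y$, the predictor and the uncertainty estimate are
$$\hat f(s)=\lambda^{-2}\sum_{y\in Y}k_Y(s,y)v_y,\qquad b_Y(s)=\sqrt{k_Y(s,s)}=\max_{\|f\|_Y\le1}f(s).\tag{1}$$
Thus $b_Y$ decreases as $Y$ grows, is uniformly Lipschitz, and is at most $\lambda/\sqrt N$ at a point repeated $N$ times.

Let $\mu_Y$ be the predictor when all responses equal $1$. Fix $u\in\mathcal H$ equal to $1$ on $\mathcal S$, and let $R=\|u\|$. On $\mathcal S$,
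$$\frac{\lambda}{\sqrt{\lambda^2+|Y|}}\le b_Y\le1,\qquad|1-\mu_Y|\le Rb_Y.\tag{2}$$
The lower bound follows by testing (1) with a multiple of $k(s,\cdot)$. The last bound follows from $1-\mu_Y(s)=\langle u,k_Y(s,\cdot)\rangle$.

### 2.3 Technical Assumption

Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k$ on $\mathcal Z$.

**Assumption 1.** $\|r_h\|_{\mathcal H_k}\le B_r$ for each $h$, and $\|P(s'|\cdot)\|_{\mathcal H_k}\le B_p$ for each $s'$.

Vakili and Olkhovskaya write both radii as $1$. Integrating over $s'$ shows that any MDP requires $B_p\ge\|\mathbf 1\|_{\mathcal H_k}$, as Hu and Simchi-Levi (2026a) note. This norm exceeds $1$, so $B_p$ has to be read as a constant, as in Vakili (2024). Our examples have $P\equiv1$, which attains the smallest possible $B_p$, and they allow any $B_r>0$.

## 3 The Policy and a Hard Instance

### 3.1 Domain Partitioning

A dyadic cube of *level* $j$ has side $2^{-j}$. Cubes are half-open, except on the upper boundary of the domain. At each step, π-KRVI halves a cube of side $\rho$ along every coordinate once its number $N$ of observations satisfies $\rho^{-\alpha}<N+1$. The prescribed exponent is $\alpha=2\nu$. We allow any $\alpha\in(2,2\nu]$.

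A cube of level $j$ is therefore split on reaching $n_j=\lfloor2^{j\alpha}\rfloor$ observations. The first split follows the first episode and separates the two actions. Hence the partition has the following description. Let $X$ be the multiset of states at which action $a$ was played at step $h$ before episode $t$. The *cell* of $(s,a)$ is the largest dyadic cube of $\mathcal S$, of some level $j\ge1$, that contains $s$ and fewer than $n_j$ points of $X$. It does not depend on the order of $X$.

### 3.2 π-KRVI

Let $\widehat Q_h^t(s,a)$ and $b_h^t(s,a)$ be given by (1), using the observations in the cell of $(s,a)$ and the responses $r_h(z_h^\tau)+V_{h+1}^t(s_{h+1}^\tau)$. Starting from $V_3^t=0$, the policy computes
$$Q_h^t=\min\{\widehat Q_h^t+\beta b_h^t,\ 3-h\},\qquad V_h^t(s)=\max_aQ_h^t(s,a),$$
and acts greedily. Ties go to a fixed action, which by symmetry we call $0$.

### 3.3 The Instance

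Throughout, we assume
$$2<\alpha\le2\nu,\qquad m\ge\frac{6\alpha^2}{\alpha-2}.\tag{3}$$
Except in Theorem 3 and Proposition 1, we also assume
$$1\le\beta\le T^\xi,\qquad\xi=\frac{\alpha(m-4\alpha)}{2m(m+\alpha)}>0.\tag{4}$$

Positive constants $c,C$ may change from line to line and depend only on $k,m,\alpha,\lambda,B_r$. We take $T$ sufficiently large in terms of these. The notation $\tilde O$ hides powers of $\log T$, and $x\ll y$ means $x\le T^{-c}y$. *With high probability* means with probability at least $1-T^{-c}$.

**Scales.** Let $L$ be the largest integer with $2^{L(m+\alpha)}\le T$, and let $\ell=\lfloor L\frac{m-3\alpha}{m+\alpha}\rfloor$. Cubes of level $L$ are *fine*, and cubes of level $\ell$ are *coarse*. Their numbers and splitting thresholds are
$$M=2^{mL},\quad q=n_L,\qquad M_0=2^{m\ell},\quad q_0=n_\ell .$$
Put $\Lambda=(\log T)^m$, $n=\lceil M_0q_0\Lambda\rceil$ and $\gamma=\beta q^{-3/2}$. Since $m>6\alpha$ and $\frac{m-4\alpha}{m}<\frac{m-3\alpha}{m+\alpha}$,
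$$T\asymp Mq,\qquad M_0q_0\asymp Mq^{-3},\qquad \beta^2\ll q_0\ll q,\qquad q^3\ll n,\qquad q^2\ll M_0.\tag{5}$$

**The MDP.** Let $c_0=\lambda/(4\sqrt{\lambda^2+1})$ and $\Delta=c_0\beta q_0^{-1/2}\ll1$. Fix a constant $0<g\le\min\{1,1/R\}$ such that $(s,a)\mapsto ga$ has norm at most $B_r$. Define
$$P(s'|z)=1,\qquad r_1(s,a)=ga,\qquad r_2(s,a)=\Delta a.$$
Assumption 1 holds, and action $1$ is always optimal.

**Initial states.** Let $t_0=\lfloor Mq/4\rfloor$, $t_1=\lfloor Mq/3\rfloor$ and $t_2=\lfloor Mq/2\rfloor$. Let $I=\{1,\dots,n\}$, and let $J$ be the set of multiples of $q^2$ in $(t_0,t_1]$. Then $|J|\asymp M/q$ and $n/|J|=\tilde O(q^{-2})$.

Let $j_*$ be the least level with $n_{j_*}>n+|J|$. Put $\rho_*=2^{-j_*}$ and $\delta=n^{-1/2}$, and let $e_1$ be the first coordinate vector. The initial states are:

| Episodes | Initial state |
|---|---|
| early episodes, $t\in I$ | $x_1=0$ |
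| late episodes, $t\in J$ | $x_2=\delta e_1$ |
| test episodes, $t_1<t\le t_2$ | $x_3=(\rho_*/2)e_1$ |
| all others | $x_0=(1,\dots,1)$ |

Since $\rho_*\asymp(M/q)^{-1/\alpha}$, condition (3) gives
$$\rho_*\sqrt n\,q^{-3/2}\ \ge\ c\,2^{L\left(\frac{m(\alpha-2)}{2\alpha}-3\alpha+1\right)}\ \ge\ c\,2^L.\tag{6}$$
In particular, $\delta\ll\rho_*$. For each action, the states $x_1,x_2,x_3$ share a first-step cell until that action is played in a test episode. They never share a cell with $x_0$.

## 4 Main Results and Regret Analysis

We first show that the confidence intervals fail, and then derive the regret bounds. All proofs are in the appendix.

### 4.1 Failure of the Confidence Intervals

The first lemma comes from local polynomial approximation, a tool also used by Maran et al. (2024) and Hu and Simchi-Levi (2026a). Part (b) is the property for which the splitting rule was designed.

**Lemma 1 (Regression on a small cube).** *Let $D$ be a dyadic cube of level $j\ge1$ and side $\rho$.*

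*(a) Every $f\in\mathcal H$ satisfies $\rho\sup_D|\nabla f|\le C(\sup_D|f|+\rho^\nu\|f\|)$. Consequently, there is a constant integer $\kappa$ with the following property. Divide $D$ into $\kappa^m$ equal subcubes, called its pieces. If $\|f\|\le1$ and $\sup_D|f|\ge\rho^\nu$, then $|f|\ge\frac12\sup_D|f|$ throughout some piece.*

*(b) For $y_1,\dots,y_N\in D$ with $N\le n_j$ and kernel matrix $K$, both $\log\det(\mathrm{Id}+\lambda^{-2}K)$ and $\sum_ib_{\{y_1,\dots,y_{i-1}\}}(y_i)^2$ are at most $Cj$.*

The second-step index of action $1$, before truncation, is $F_Y=\Delta\mu_Y+\beta b_Y$. Call a multiset in a fine cube *regular* if it has fewer than $q$ points, with at least $q/(16\kappa^m)$ in each piece.

**Lemma 2 (Influence of one observation).** *Let $Y$ be regular in a fine cube $D$, and let $s,y\in D$. Then $b_Y(s)\asymp q^{-1/2}$ and*
$$-C\gamma q_0^{-1/2}\le F_Y(s)-F_{Y+y}(s)\le C\gamma .$$
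*If $|s-y|\le c2^{-L}$, then $F_Y(s)-F_{Y+y}(s)\ge c\gamma$.*

Let $I^+\subset I$ and $J^+\subset J$ consist of the episodes whose first action is $1$. The next lemma is the main step.

**Lemma 3 (Early states look better than late states).** *With high probability, $|I\setminus I^+|\ll n$, $|J\setminus J^+|\ll nq^{-2}$, and for every test episode $t$,*
$$\frac1{|I^+|}\sum_{i\in I^+}V_2^t(s_2^i)-\frac1{|J^+|}\sum_{j\in J^+}V_2^t(s_2^j)\ \ge\ \frac{c\gamma}{\Lambda}.$$

For a value function independent of these states, the difference would be $\tilde O(n^{-1/2})\ll\gamma$.

**Theorem 1 (Confidence interval).** *Assume (3) and (4). With high probability, in every test episode $t$, the point $z=(x_3,1)$ satisfies*
$$r_1(z)+[PV_2^t](z)-\widehat Q_1^t(z)\ \ge\ \frac{c\,T^{\frac{m-6\alpha}{2(m+\alpha)}}}{(\log T)^m}\ \beta\,b_1^t(z),$$
*where $[PV](z)=\int V(s')P(s'|z)\,ds'$.*

The exponent tends to $1/2$ as $m$ grows, although the information gain of the cell is $O(\log T)$.

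### 4.2 Regret of π-KRVI

**Theorem 2 (Linear regret).** *Assume (3) and (4). On the instance of Section 3.3, π-KRVI has $\mathcal R(T)\ge cT$ with high probability.*

For $\alpha=2\nu$, condition (3) reads $m\ge12\nu^2/(\nu-1)$. Condition (4) includes the prescribed width with any sufficiently large constant. Larger widths do not restore the reported rate.

**Theorem 3 (Every confidence width).** *Assume (3). For all sufficiently large $T$ and every $\beta\ge1$, there are an MDP satisfying Assumption 1 and a fixed sequence of initial states on which, with high probability, π-KRVI has*
$$\mathcal R(T)\ge T^{1-2\alpha^2/m^2}.$$

For $\alpha=2\nu$, this exponent is $1-8\nu^2/m^2$. Under (3), it is strictly greater than the reported exponent $1-\nu/(m+1+2\nu)$.

Finally, the failure disappears when the two steps use different episodes.

**Proposition 1 (Disjoint data).** *Let $P\equiv1$, and take any rewards satisfying Assumption 1 and any fixed sequence of initial states. Modify π-KRVI so that, after each episode, an independent fair coin selects the only step at which that episode is stored. With $\beta=C\sqrt{\log T}$ and $C$ sufficiently large,*
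$$\mathbb E\,\mathcal R(T)=\tilde O\big(T^{\frac{m+\alpha/2}{m+\alpha}}\big).$$

## 5 Conclusion

Domain partitioning controls the information gain within a cell, but it does not control how the regression targets depend on the data. This dependence makes the regret of π-KRVI linear, even when the states affect neither rewards nor transitions.

The result is asymptotic, the constants deteriorate quickly with $m$, and the instance depends on $T$ and $\beta$. We have not optimized the dimension threshold. The behavior of π-KRVI for $\nu\le1$, in low dimension, or from a single initial state remains open.

## A Proofs of Lemmas 1 (Small Cubes) and 2 (Influence)

**Proof of Lemma 1.** Split $f$ into its frequencies above and below $1/\rho$. By Cauchy–Schwarz and $\nu>1$, the high-frequency part has derivatives of order $i\in\{0,1\}$ bounded by
$$C\|f\|\Big(\int_{|\omega|>1/\rho}|\omega|^{2i-2\nu-m}d\omega\Big)^{1/2}\le C\rho^{\nu-i}\|f\|.$$
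Integrating over $|\omega|\le1/\rho$ gives the same bound for derivatives of order $i=\lfloor\nu\rfloor+1$ of the low-frequency part. Let $\Pi f$ be the Taylor polynomial of degree $\lfloor\nu\rfloor$ of that part, at the center of $D$. Then $\Pi$ is linear, has rank at most a constant $p$, and
$$\sup_D|f-\Pi f|+\rho\sup_D|\nabla(f-\Pi f)|\le C\rho^\nu\|f\|.$$

Equivalence of norms on polynomials gives $\rho\sup_D|\nabla\Pi f|\le C\sup_D|\Pi f|$, which proves the gradient bound in (a). For the consequence, take $\kappa$ large and use a piece whose closure contains a maximizer of $|f|$ on the closure of $D$.

For (b), write $K=EE^*$, where $Ef=(f(y_i))_{i\le N}$. The map $E$ is within squared Hilbert–Schmidt distance $CN\rho^{2\nu}\le C$ of the map $f\mapsto(\Pi f(y_i))_{i\le N}$, which has rank at most $p$. So the eigenvalues of $K$ after the first $p$ sum to at most $C$. Every eigenvalue is at most $N$, so the log determinant is at most $Cj$. It equals $\sum_i\log(1+\lambda^{-2}b_{\{y_1,\dots,y_{i-1}\}}(y_i)^2)$, which also bounds the sum of squares because $b\le1$. ∎

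We will often use the following consequence of (b), valid for any $\eta>0$:
$$\text{while a cube of level }j\text{ is a cell, it receives at most }Cj\eta^{-2}\text{ plays with uncertainty at least }\eta.\tag{7}$$

**Proof of Lemma 2.** Let $\rho=2^{-L}$, so that $\rho^\nu\le q^{-1/2}$. Suppose $\|f\|_Y\le1$, and let $A=\sup_D|f|$. If $A\ge\rho^\nu$, then Lemma 1(a) and regularity give $A^2q/(64\kappa^m)\le\lambda^2$. In either case, $A$ and $\rho\sup_D|\nabla f|$ are at most $Cq^{-1/2}$.

With (1) and (2), this gives $b_Y\asymp q^{-1/2}$ on $D$, and hence $|k_Y(s,y)|\le C/q$. Applying the gradient bound to $f=k_Y(s,\cdot)/b_Y(s)$ gives $k_Y(s,y)\ge c/q$ when $|s-y|\le c\rho$.

The posterior update formulas are
$$b_Y(s)^2-b_{Y+y}(s)^2=\frac{k_Y(s,y)^2}{\lambda^2+b_Y(y)^2},\qquad\mu_{Y+y}(s)-\mu_Y(s)=\frac{k_Y(s,y)(1-\mu_Y(y))}{\lambda^2+b_Y(y)^2}.$$
Hence $b_Y(s)-b_{Y+y}(s)$ lies in $[0,Cq^{-3/2}]$, and is at least $cq^{-3/2}$ when $|s-y|\le c\rho$. By (2), $\mu_Y(s)$ changes by at most $Cq^{-3/2}$. The lemma follows because $\Delta q^{-3/2}=c_0\gamma q_0^{-1/2}\ll\gamma$. ∎

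## B The Second Step

The states $s_t:=s_2^t$ are independent and uniform, and they alone determine the second step. In this appendix we drop the subscript $2$ from $Q^t,V^t,b^t$. Let $\mathcal E$ be the set of episodes whose second action is $0$.

By (2) and $R\Delta\le\beta/2$,
$$\min\{1,\tfrac12\beta b^t(s,a)\}\le Q^t(s,a)\le\Delta+2\beta b^t(s,a),\qquad Q^t(s,1)\ge\Delta.\tag{8}$$
Also $Q^t(s,0)=\min\{1,\beta b^t(s,0)\}$.

A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, and therefore
$$\Pr(X>2\mathbb EX+x)\le e^{-x}.\tag{9}$$

### B.1 The Shape of the Partition

**Lemma 4 (Exploration).** *There are deterministic $\ell^*\ge\ell$ and $\bar q$, with $2^{\ell^*-\ell}=\tilde O(1)$ and $\bar q=\tilde O(q_0)$, such that the following hold.*

*(a) For every sequence of states, of any length, the cells of action $0$ have level at most $\ell^*$, and action $0$ is played at most $\bar q$ times in each coarse cube. In particular, $|\mathcal E|\le\bar qM_0=\tilde O(n)$.*

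*(b) With high probability, after $n$ episodes all cells of both actions have level between $\ell$ and $\ell^*$. In that case, $|\mathcal E\cap I|\ge cn/\Lambda$.*

*Proof.* (a) By (8), every play of action $0$ has uncertainty at least $c_0q_0^{-1/2}$. By (7), a cell of level $j$ receives at most $Cjq_0$ such plays. When it is split, its $n_j$ points were received by it or its ancestors, so $n_j\le Cj^2q_0$. This forces $j=O(\log T)$, and then $2^{j-\ell}=\tilde O(1)$. Only $\tilde O(1)$ cubes of these levels and the next one meet a given coarse cube, which proves (a).

(b) Let $\ell'$ be the least level with $2^{(\ell'-\ell)(m+\alpha)}\ge8\Lambda$. By the Chernoff bound, with high probability every cube of level $\ell'$ contains between $\frac12n2^{-m\ell'}$ and $2n2^{-m\ell'}<n_{\ell'}$ of the first $n$ states. No cell then has level above $\ell'$, and we enlarge $\ell^*$ so that $\ell^*\ge\ell'$. Also, every coarse cube is visited at least $q_0\Lambda/2$ times.

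Suppose that, after $n$ episodes, a coarse cube $D$ lies in a cell of action $a$ of level below $\ell$. Then $a$ was played fewer than $q_0$ times in $D$. By (2), $b^t(\cdot,a)\ge4c_0q_0^{-1/2}$ on $D$ for all $t\le n$, so $Q^t(\cdot,a)\ge2\Delta$ there. By (8),
$$\text{every play of the other action in }D\text{ had uncertainty at least }\tfrac12c_0q_0^{-1/2}.\tag{10}$$
At most $\ell+C\Lambda^{m/(m+\alpha)}$ cubes of level at most $\ell'$ meet $D$. By (7), the number of visits to $D$ is at most
$$q_0+Cq_0\log T\,\big(\ell+\Lambda^{m/(m+\alpha)}\big)=o(q_0\Lambda),$$
since $m\alpha/(m+\alpha)>1$. This is a contradiction.

Finally, every cube of level $\ell-1$ has been split for action $0$. Hence $|\mathcal E\cap I|\ge2^{m(\ell-1)}n_{\ell-1}\ge cn/\Lambda$. ∎

For $i\in I\cup J$, let $p_i$ count the other indices of $I\cup J$ whose states lie in the fine cube of $s_i$.

**Lemma 5 (The fine grid).** *With high probability, the following hold.*

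*(a) Each fine cube contains at most $C$ states with index in $I\cup J$. Moreover, $\sum_Ip_i\le nq^{-1/2}$ and $\sum_Jp_i\le|J|q^{-1/2}$.*

*(b) For $t_0<t\le t_2$ and each fine cube $D$, the multiset $\{s_\tau\in D:\tau<t\}$ has size in $[q/8,q)$. It is regular, and stays regular after any states with index in $\mathcal E\cup I\cup J$ are removed.*

*(c) For these $t$, the cells of action $1$ are the fine cubes, and $\sup_sQ^t(s,1)\ll1$.*

*Proof.* We have $|I\cup J|\le M/q$. So some fine cube contains $r$ of these states with probability at most $Mq^{-r}$, and $\mathbb Ep_i\le1/q$. A large constant $r$ and Markov's inequality give (a).

By the Chernoff bound, every piece of every fine cube contains at least $q/(8\kappa^m)$ of the first $t_0$ states, and every fine cube contains fewer than $q$ of the first $t_2$. At most $\bar q+C\ll q$ states are removed from a fine cube, so (b) follows.

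Each cube of level $L-1$ therefore contains at least $2^mq/16\ge q$ plays of action $1$, and has been split. No fine cube has been split. Lemma 2 and (8) give $Q^t(s,1)\le\Delta+C\beta q^{-1/2}\ll1$. ∎

From now on we work on the events of Lemmas 4 and 5. We intersect with these events, and do not condition on them unless we say so.

**Lemma 6 (Large values are short-lived).** *Let $\eta=g/3$. With high probability, for every $s$, the episodes $t\in I\cup(t_0,t_2]$ with $V^t(s)>\eta$ are covered by $\tilde O(\beta^2)$ intervals of length $\tilde O(M_0)$.*

*Proof.* For a suitable $w=\tilde O(M_0)$, with high probability every piece of every cube of level $\ell^*$ is visited in every $w$ consecutive episodes up to $T$. Let $D$ be the cube of level $\ell^*$ containing $s$.

Suppose $Q^t(s,a)>\eta$, where $t$ is not among the first $w$ episodes of $I$ or of $(t_0,t_2]$. If $t>t_0$, then $a=0$ by Lemma 5(c). In either case, $D$ lies in one cell of action $a$. By (8) and (5), $b^t(s,a)\ge\eta/(4\beta)\ge2^{-\ell^*\nu}$. Apply Lemma 1(a) to the maximizer in (1). It shows that $b^t(\cdot,a)\ge\eta/(8\beta)$ on some piece of $D$.

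That piece was visited at some $\tau\in[t-w,t)$. One possibility is that the cell of action $a$ containing $D$ was split between $\tau$ and $t$. There are at most $2\ell^*$ such splits in total.

Otherwise $b^\tau(\cdot,a)\ge b^t(\cdot,a)$ on $D$, so $V^\tau(s_\tau)\ge\eta/16$. By (8), the action played at $\tau$ had uncertainty at least $\eta/(64\beta)$. If $\tau>t_0$, that action was $0$. So the play was made in a cell of level at most $\ell^*$ containing $D$. By (7), there are $\tilde O(\beta^2)$ such plays.

The two initial intervals, and the $w$ episodes after each of these splits and plays, form the required cover. ∎

### B.2 The Inferior Action Barely Affects the Value

We need bounds for every test episode, since a few exceptional episodes could let the first step correct its estimate. The next lemma turns bounds summed over time into bounds at a given time.

**Lemma 7 (Random counts).** *Throw $N$ balls independently and uniformly into $M'$ boxes, and let $N_D$ be the count in box $D$. Let $y_D:\{0,1,\dots\}\to[0,1]$ be fixed functions with $\sum_D\sum_ry_D(r)\le AM'$. With probability at least $1-e\sqrt Ne^{-x}$,*
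$$\frac1{M'}\sum_Dy_D(N_D)\le2A\sqrt{M'/N}+\frac{x}{M'}.$$

*Proof.* First let the counts be independent Poisson variables with mean $N/M'$. Each value has probability at most $\sqrt{M'/N}$, so (9) gives the bound with failure probability $e^{-x}$. Now condition on the counts summing to $N$, an event of probability at least $1/(e\sqrt N)$. ∎

**Lemma 8 (Excess of action $0$).** *With high probability, for every test episode $t$,*
$$\sum_{j\in J}\big(V^t(s_j)-Q^t(s_j,1)\big)\ll\gamma|J|.$$

*Proof.* Put $X^t=Q^t(\cdot,0)-Q^t(\cdot,1)$. The summand is the positive part $X^t(s_j)_+$, which is at most $1$.

*Step 1: $\operatorname{vol}\{X^t>0\}\ll\gamma$ for all test episodes.*

Condition on first $n$ states that satisfy Lemma 4(b). From then on, the indices and actions in a coarse cube depend only on the states in that cube. Generate the later states as follows. Draw an infinite independent uniform sequence in each coarse cube. In each episode, choose a coarse cube uniformly and use the next term of its sequence.

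Let $y_D(r)$ be the fraction of $D$ on which action $0$ has the strictly larger index, after $r$ terms of its sequence. The next term is played with action $0$ with conditional probability at least $y_D(r)$. Lemma 4(a) therefore gives $\mathbb E\sum_ry_D(r)\le\bar q$. By Markov's inequality, $\sum_{D,r}y_D(r)\le T^\epsilon\bar qM_0$ except with probability $T^{-\epsilon}$.

Condition on the sequences. Apply Lemma 7 with $N=t-1-n\asymp T$ and $x=3\log T$, and take a union bound over $t$. By (5), for a small constant $\epsilon>0$,
$$\operatorname{vol}\{X^t>0\}=\tilde O\big(T^\epsilon q_0\sqrt{M_0/T}+M_0^{-1}\big)=\tilde O\big(T^\epsilon q_0^{1/2}q^{-2}\big)\ll q^{-3/2}\le\gamma .$$

*Step 2: for any constant $C_1$, $\operatorname{vol}\{|X^t|\le C_1\gamma\}\ll1$ for all test episodes.*

This time, generate all the states from sequences in the fine cubes. Let $F_{D,r}$ be $F_Y$ for the first $r$ terms in $D$, and let $w=\lceil\log^2T\rceil$. With high probability, the sequences have two properties:

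- The first $r$ terms are regular whenever $q/8\le r<q$.
- Among the first $q$ terms, every $w$ consecutive ones come within the distance $c2^{-L}$ of Lemma 2 of every point of $D$.

The second property follows from a union bound over a grid of constantly many subcubes of each $D$.

By Lemma 2, within this range of $r$, the value $F_{D,r}(s)$ falls by at least $c\gamma-Cw\gamma q_0^{-1/2}\ge c\gamma/2$ over any $w$ steps. It therefore lies in a given interval of length $2C_1\gamma$ for only $O(w)$ values of $r$.

Pool the first $q$ terms of all the sequences. Each subset of the pool with at most $\bar qM_0$ points defines an index function $U$ for action $0$. There are $\exp(\tilde O(n))$ such functions, and they depend only on the sequences. For each $U$, let $y_D(r)$ be the fraction of $D$ where $|F_{D,r}-U|\le C_1\gamma$ if $q/8\le r<q$, and zero otherwise. Then $\sum_ry_D(r)=O(w)$.

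Condition on the sequences and apply Lemma 7 with $N=t-1$ and $x=\tilde O(n)$. Simultaneously for all $U$ and all test episodes,
$$\frac1M\sum_Dy_D(N_D)=\tilde O(q^{-1/2}+n/M).$$
By Lemmas 4 and 5, $Q^t(\cdot,0)$ is one of the functions $U$, and all counts lie in $[q/8,q)$. Also $Q^t(\cdot,1)=F_{D,N_D}$ on all but $|\mathcal E|=\tilde O(n)$ fine cubes. Since $n\ll M$, Step 2 follows.

*Step 3: from volumes to the states $s_j$.*

Fix a test episode $t$ and a set $B\subset\{1,\dots,t-1\}$ with $|B|\le\bar qM_0$. Let $U_B$ be the index of action $0$ computed from $(s_\tau)_{\tau\in B}$. Let $G_{t,B}(s)=F_Y(s)$, where $Y$ consists of the states $s_\tau$ in the fine cube of $s$ with $\tau<t$ and $\tau\notin B\cup J$. For a constant $C_2$, define
$$\psi_{t,B}=\min\{1,(U_B-G_{t,B}+C_2\gamma)_+\}.$$
This function is independent of $(s_j)_{j\in J\setminus B}$. There are $\exp(\tilde O(n))$ pairs $(t,B)$. By (9) and a union bound, with high probability all of them satisfy
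$$\sum_{j\in J\setminus B}\psi_{t,B}(s_j)\le2|J|\int\psi_{t,B}+\tilde O(n).$$

Now take $B=\mathcal E\cap\{1,\dots,t-1\}$, so that $U_B=Q^t(\cdot,0)$. By Lemmas 2 and 5, $|G_{t,B}-Q^t(\cdot,1)|\le C_2\gamma$ everywhere if $C_2$ is large enough. Hence $X^t_+\le\psi_{t,B}$, and Steps 1 and 2 give
$$\int\psi_{t,B}\le\operatorname{vol}\{X^t>0\}+2C_2\gamma\operatorname{vol}\{|X^t|\le2C_2\gamma\}\ll\gamma .$$
The indices in $J\cap B$ contribute at most $\tilde O(n)$. Since $n/|J|=\tilde O(q^{-2})\ll\gamma$, the lemma follows. ∎

## C Proof of Lemma 3 (Early and Late States)

### C.1 Regression on Two Points

Suppose $Y$ consists of $N_1$ copies of $x_1$ and $N_2$ copies of $x_2$, where $1\le N_1\le n$ and $N_2\ge1$. Put $\sigma_i=\lambda^2/N_i$, $\varepsilon=1-\varphi(\delta)\asymp1/n$, and
$$\Theta=(1+\sigma_1)(1+\sigma_2)-(1-\varepsilon)^2\ \ge\ \sigma_1+\sigma_2+\varepsilon .$$
Let $\bar v_i$ be the mean response at $x_i$, and let $k_i=k(x,x_i)$. Inverting a $2\times2$ matrix gives
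$$\hat f(x)=\frac{(k_2-k_1)(\bar v_2-\bar v_1)+(k_1\sigma_2+k_2\varepsilon)\bar v_1+(k_2\sigma_1+k_1\varepsilon)\bar v_2}{\Theta}.\tag{11}$$

At $x=x_2$, the coefficients of $\bar v_1$ and $\bar v_2$ are $(1-\varepsilon)\sigma_2/\Theta$ and $(\sigma_1+2\varepsilon-\varepsilon^2)/\Theta$. They are nonnegative and sum to at most $1$. Since $\varepsilon\le C\sigma_1$, each single observation has weight at most $C/N$, where $N=N_1+N_2$. Also,
$$b_Y(x_2)\le\min\{\lambda N_1^{-1/2}+C\delta,\ \lambda N_2^{-1/2}\}\le CN^{-1/2}.$$
If all observations are at one location, the weights are $k_i/(N+\lambda^2)$. So these conclusions hold at the initial state of every episode in $I\cup J$, for each action with $N\ge1$ observations in its cell.

### C.2 The First Action Is Usually 1

Let $t\in I\cup J$. The weights and $V_2^t$ are nonnegative, and $gR\le1\le\beta$. So (2) gives $Q_1^t(s_1^t,1)\ge g$.

Suppose action $0$ is chosen, and has $N\ge1$ earlier observations in the cell. Let $N'$ of them come from episodes $\tau$ with $V_2^t(s_\tau)>g/3$. Then
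$$g\le Q_1^t(s_1^t,0)\le g/3+CN'/N+C\beta N^{-1/2}.$$
Thus $N'\ge cN$ once $N\ge C\beta^2$.

By Lemma 6, any given state has value above $g/3$ in at most $A_I=\tilde O(\beta^2M_0)$ episodes of $I$. Since $J$ has spacing $q^2\ll M_0$, the corresponding bound for $J$ is $A_J=\tilde O(\beta^2M_0q^{-2})$.

Consider the choices of action $0$ in $I$ with $N\ge C\beta^2$ and $2^r\le N<2^{r+1}$. Each produces at least $c2^r$ pairs $(t,\tau)$ with $V_2^t(s_\tau)>g/3$. At most $2^{r+1}$ values of $\tau$ occur, each in at most $A_I$ pairs. So there are at most $CA_I$ such choices. The same argument applies to $J$. Summing over $r$ and using $\beta^2M_0\ll n$ gives
$$|I\setminus I^+|\ll n,\qquad|J\setminus J^+|\ll nq^{-2}.$$
In particular, $|I^+|\ge n/2$ and $|J^+|\ge|J|/2$. By Lemma 4(b), $|I^+\cap\mathcal E|\ge cn/\Lambda$.

### C.3 Comparing the Two Averages

Fix a test episode $t$. Let $Y(s)$ consist of all states $s_\tau$ in the fine cube of $s$ with $\tau<t$ and $\tau\notin I\cup J$, whichever action was played. Define $\Phi^t(s)=F_{Y(s)+s}(s)$, truncated to $[0,1]$.

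Condition on all states with index outside $I\cup J$. Then $\Phi^t$ is fixed, and the remaining states are independent and uniform. The first action of episode $i$ is chosen before $s_i$ is drawn. By Azuma's inequality and a union bound over $t$, with high probability the averages of $\Phi^t(s_i)$ over $I^+$ and over $J^+$ are both
$$\int\Phi^t+\tilde O(n^{-1/2}).\tag{12}$$

For $i\in I\cup J$, let $d_i$ count the indices of $\mathcal E$ whose states lie in the fine cube of $s_i$. By Lemmas 4(a) and 5(a), $\sum_{I\cup J}d_i=\tilde O(n)$. The actual data for action $1$ in that cube are obtained from $Y(s_i)+s_i$ in three moves:

1. Remove at most $d_i$ states of $Y(s_i)$.
2. Add at most $p_i$ states.
3. Remove $s_i$ if $i\in\mathcal E$.

All intermediate multisets are regular by Lemma 5(b), and no truncation is active. Lemma 2 gives
$$c\gamma\mathbf 1\{i\in\mathcal E\}-C\gamma\big(p_i+q_0^{-1/2}d_i\big)\ \le\ Q_2^t(s_i,1)-\Phi^t(s_i)\ \le\ C\gamma(p_i+d_i).$$

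Average the lower bound over $I^+$, using $V_2^t\ge Q_2^t(\cdot,1)$. The average of $V_2^t(s_i)-\Phi^t(s_i)$ over $I^+$ is then at least
$$c\gamma/\Lambda-\gamma\,\tilde O\big(q^{-1/2}+q_0^{-1/2}\big).$$
Average the upper bound over $J^+$, and add the excess bounded in Lemma 8. The average over $J^+$ is then at most
$$\gamma\,\tilde O\big(q^{-1/2}+q^{-2}+T^{-c}\big).$$
Since $n^{-1/2}\ll\gamma$, these bounds and (12) prove the lemma. ∎

## D Proofs of Theorems 1 (Confidence Interval) and 2 (Linear Regret)

Work on the event of Lemma 3. We show by induction that the first action of every test episode is $0$. Let $t$ be a test episode, and assume the claim for the earlier ones.

**Action 1.** The cell of $(x_3,1)$ contains exactly the observations from $I^+$ and $J^+$. In (11) with $x=x_3$, we have $\Theta\asymp1/n$, and Lemma 3 gives $\bar v_1-\bar v_2\ge c\gamma/\Lambda$. Since $\delta\ll\rho_*$, $\varphi'(0)=0$ and $\varphi''(0)<0$,
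$$k_2-k_1=\varphi(\rho_*/2-\delta)-\varphi(\rho_*/2)\asymp\delta\rho_* .$$
The last two terms of the numerator in (11) are $O(\Theta)$. Therefore
$$\widehat Q_1^t(x_3,1)\le C-cZ,\qquad Z:=\rho_*\sqrt n\,\gamma/\Lambda.\tag{13}$$
By (6), $\beta\ll Z$. The bonus is at most $\beta$, so $Q_1^t(x_3,1)\le-cZ$.

**Action 0.** Let $Y$ be the data in the cell of $(x_3,0)$. It consists of $N_i\ge0$ copies of $x_i$ for $i=1,2,3$, where $N_2\le nq^{-2}$. By (1), the total weight of $x_i$ in the prediction at $x_3$ is $W_i=\lambda^{-2}N_ik_Y(x_3,x_i)$.

We have $0\le W_3\le1$ and $W_1+W_2+W_3=\mu_Y(x_3)=O(1)$. If $N_2=0$, all three weights are thus $O(1)$. Otherwise, use the identity
$$W_2=\frac{N_2}{N_1+N_2}(W_1+W_2)+\frac{N_1N_2}{\lambda^2(N_1+N_2)}\big(k_Y(x_3,x_2)-k_Y(x_3,x_1)\big).$$
Since $\|k_Y(x_3,\cdot)\|\le b_Y(x_3)$, the last difference has absolute value at most $C\delta b_Y(x_3)\le C\delta(\rho_*+N_2^{-1/2})$. Hence
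$$|W_1|+|W_2|+|W_3|\le C(1+N_2\delta\rho_*)\le C\big(1+\rho_*\sqrt n\,q^{-2}\big)\ll Z.$$
The responses lie in $[0,1]$, so $Q_1^t(x_3,0)\ge-T^{-c}Z>Q_1^t(x_3,1)$. This completes the induction.

Each test episode has regret at least $g$, and no episode has negative regret. Thus $\mathcal R(T)\ge g(t_2-t_1)\ge cT$, which is Theorem 2.

For Theorem 1, the target $r_1+PV_2^t$ is nonnegative, so (13) shows that the error is at least $cZ$. Also $b_1^t(x_3,1)\le C(n^{-1/2}+\rho_*)\le C\rho_*$. The ratio of the error to $\beta b_1^t(x_3,1)$ is therefore at least
$$c\sqrt n\,q^{-3/2}/\Lambda\ \ge\ c\,2^{L(m-6\alpha)/2}/\Lambda .$$
Since $2^{L(m+\alpha)}\asymp T$, this is the stated bound. ∎

## E Proofs of Theorem 3 (Every Width) and Proposition 1 (Disjoint Data)

**Proof of Theorem 3.** Theorem 2 covers $\beta\le T^\xi$. For $\beta>T^\xi$, take $P\equiv1$, $r_1=0$ and $r_2(s,a)=\Delta a$, now with $\Delta=\min\{g,c_0\beta q^{-1/2}\}$. The initial states are arbitrary. Redefine $\ell$ as the largest level for which $n=\lceil M_0q_0\Lambda\rceil\le T$. Then $n\asymp T$ and $q_0\le q$.

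We repeat the proof of Lemma 4(b) for $a=0$. The restriction on $\beta$ entered that proof only through (10), which we now verify directly. Ties go to action $0$, so a play of action $1$ in $D$ requires $Q_2^t(s,0)<Q_2^t(s,1)\le1$. The index of action $0$ is then untruncated, and
$$4c_0\beta q_0^{-1/2}\le\beta b_2^t(s,0)\le\Delta+2\beta b_2^t(s,1).$$
Since $\Delta\le c_0\beta q_0^{-1/2}$, this implies (10). Hence, with high probability, action $0$ is played at the second step at least $cT/\Lambda$ times.

The regret is $\Delta$ times the sum of the conditional probabilities of these plays. By Azuma's inequality, it is at least $c\Delta T/\Lambda$ with high probability. Finally,
$$\Delta\ge cT^{\xi-\frac{\alpha}{2(m+\alpha)}}=cT^{-\frac{2\alpha^2}{m(m+\alpha)}},$$
so $c\Delta/\Lambda\ge T^{-2\alpha^2/m^2}$ for large $T$. ∎

**Proof of Proposition 1.** We use the self-normalized bound of Abbasi-Yadkori (2013, Chapter 3). Take a fixed $f\in\mathcal H$, predictable inputs, and conditionally centered noise in $[-1,1]$. With probability at least $1-\delta'$, for all sample sizes and all $s$,
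$$|f(s)-\hat f(s)|\le\Big(\|f\|+\lambda^{-1}\sqrt{\log\det(\mathrm{Id}+\lambda^{-2}K)+2\log(1/\delta')}\Big)b_Y(s).$$

Condition on the coins and on the states stored at step $2$. Every $V_2^t$ is then fixed, and the other next states are independent and uniform. For each $t$, each action $a$, and each of the $T^{O(1)}$ cubes that can be a cell, apply the bound to the target $r_1(\cdot,a)+\int V_2^t$. Its norm is at most $B_r+R$. By Lemma 1(b) and a union bound, all first-step intervals are valid with probability at least $1-1/T$. The second-step intervals are always valid, because those responses are noiseless.

On this event $Q_h^t$ dominates the optimal action values, and the regret of episode $t$ is at most $2\beta$ times the expectation of $b_1^t(z_1^t)+b_2^t(z_2^t)$ given the past. Each of these two observations is stored with probability $1/2$, independently of its value.

At most $\min\{2^{jm},T/n_j\}$ cubes of level $j$ are split for each step and action. Summing over $j$ shows that $O(T^{m/(m+\alpha)})$ cells are ever created. Lemma 1(b) and Cauchy–Schwarz, applied to the stored observations, give
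$$\mathbb E\,\mathcal R(T)\le2+C\beta\sqrt{T\cdot T^{m/(m+\alpha)}\log T}=\tilde O\big(T^{\frac{m+\alpha/2}{m+\alpha}}\big).$$
∎
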